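# Stable Step Sizes and Risk Bounds for SGD on Dependent Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study constant step-size stochastic gradient descent (SGD) for least squares when the regressors form an arbitrary stationary Gaussian sequence in $\mathbb R^d$. We obtain two results, neither of which assumes mixing. First, up to universal constants and one logarithmic term, the $p$-th moment is stable exactly for step sizes below $1/(\operatorname{tr}R+p\rho)$. Here $R$ is the covariance of one regressor and $\rho$ is the peak operator norm of the spectral density. Second, averaged SGD satisfies the risk bound known for independent data, with optimal variance $\sigma^2d/n$, as soon as the step size is below the inverse peak trace of the spectral density, up to a logarithmic factor.

## 1 Introduction

A user of SGD must choose a step size. For least squares with independent Gaussian data, this choice is well understood. The iterates are stable in mean square for step sizes up to the order of $1/\operatorname{tr}R$ [8], and their average then attains the optimal statistical rate [2, 13]. Higher moments require smaller steps, so the limiting law has heavy tails [11].

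In signal processing, control and reinforcement learning, consecutive regressors are dependent. It has long been known that dependence can shrink the range of stable step sizes [9]. For unbounded dependent regressors, the general theorems guarantee stability for sufficiently small steps, under mixing or drift conditions [7, 10]. They leave open how large the step can be, and which feature of the dependence limits it.

We address these questions for all stationary Gaussian regressors, in every dimension and for every moment. First, we give a sufficient and a necessary condition for stability, which differ by one logarithmic term (see Section 3). They imply that a stable step size exists if and only if the spectral density is bounded, and they determine the tail index of the limiting law up to a universal factor. Second, we extend the risk bound of averaged SGD to this class of data (see Section 4). The main tool is a law of large numbers that holds uniformly over slowly varying sequences of predictors. It applies to the SGD path even when that path is strongly correlated with future regressors.

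Li and Wu [15] recently studied Gaussian limits for SGD in the absence of stationary moments. Our question is complementary, since we ask when these moments exist.

## 2 Stochastic Gradient Descent for Least Squares

We observe pairs $(X_t,Y_t)$ satisfying the following.

**Assumption 1.**
(a) $(X_t)_{t\in\mathbb Z}$ is a centered stationary Gaussian sequence in $\mathbb R^d$, and $R=\mathbf E X_tX_t^\top$ is positive definite.
(b) $Y_t=w^*\cdot X_t+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $(X_t)$.

Starting from a deterministic $w_0$, SGD with step size $\mu>0$ computes
$$w_t=w_{t-1}+\mu\,(Y_t-w_{t-1}\cdot X_t)\,X_t .$$

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|v|_R^2=v^\top Rv$. The $L^q$ norm of a random scalar, vector or matrix is $\|\cdot\|_q$. The excess risk of $w$ is $\mathcal E(w)=|w-w^*|_R^2$. The letters $c,C$ denote positive universal constants, which may change from line to line.

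**Stability.** Let $\Phi_{s,t}=(I-\mu X_tX_t^\top)\cdots(I-\mu X_{s+1}X_{s+1}^\top)$, with $\Phi_{s,s}=I$ and $\Phi_n=\Phi_{0,n}$. Then
$$w_n-w^*=\Phi_n(w_0-w^*)+\mu\sum_{s=1}^n\Phi_{s,n}X_s\varepsilon_s. \tag{1}$$
For $p>0$, put $\Lambda_p=\limsup_n n^{-1}\ln\mathbf E\|\Phi_n\|^p$. We call $\mu$ *$L^p$-stable* if $\Lambda_p<0$ and *$L^p$-unstable* if $\Lambda_p>0$.

**Spectral parameters.** Let $F$ be the matrix spectral measure, so that $\mathbf EX_{t+k}X_t^\top=\int e^{ik\omega}F(d\omega)$. If $F$ has a density $F'$ with respect to $d\omega/2\pi$, define
$$\rho=\operatorname*{ess\,sup}_\omega\|F'(\omega)\|,\qquad \tau=\operatorname*{ess\,sup}_\omega\operatorname{tr}F'(\omega).$$
Otherwise set $\rho=\tau=\infty$. We also write
$$\lambda=\lambda_{\min}(R),\qquad\kappa=\tau/\lambda,\qquad\ell=\ln(2\kappa).$$
Note that $\|R\|\le\rho\le\tau\le d\rho$, $\operatorname{tr}R\le\tau$ and $d\le\kappa$. For every $n$, the joint covariance matrix of $X_{1:n}=(X_1,\dots,X_n)$ is at most $\rho I$.

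**Change of measure.** We use the Donsker–Varadhan formula
$$\ln\mathbf E e^{\phi}=\sup_{\mathbf Q}\big\{\mathbf E_{\mathbf Q}\phi-\mathrm{KL}(\mathbf Q\|\mathbf P)\big\} \tag{2}$$
for both upper and lower bounds. Shalaeva et al. [18] bound an exponential moment of dependent Gaussian squares through the smallest eigenvalue of the joint covariance. We need the largest eigenvalue, which also serves as a measure of dependence in [3]. The following is a form of an inequality of Aida, Masuda and Shigekawa [1].

**Lemma 1.** *If $\psi:\mathbb R^{nd}\to\mathbb R$ is $L$-Lipschitz and $0\le4s\rho L^2\le1$, then $\ln\mathbf Ee^{s\psi(X_{1:n})^2}\le2s\,\mathbf E\psi(X_{1:n})^2$.*

*Proof.* The variable $\psi(X_{1:n})$ is an $L\sqrt\rho$-Lipschitz function of a standard Gaussian vector. By Talagrand's inequality [19], any law $\mathbf Q$ can be coupled with the standard Gaussian law $\mathbf P$ at mean squared distance at most $2\,\mathrm{KL}(\mathbf Q\|\mathbf P)$. Hence $\mathbf E_{\mathbf Q}\psi^2\le2\mathbf E\psi^2+4\rho L^2\,\mathrm{KL}(\mathbf Q\|\mathbf P)$. Now apply (2). ∎

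## 3 Stable Step Sizes

### 3.1 Previous theorems

For independent Gaussian regressors, the $L^2$ stability limit lies between $2/(3\operatorname{tr}R)$ and $2/\operatorname{tr}R$ [8]. For dependent regressors, Guo, Ljung and Wang [10] prove $L^p$ stability at small step sizes when the data come from a mixing sequence through a stable linear filter. Durmus et al. [7] prove a result of this type for Markov chains under drift and growth conditions. Neither result comes with a matching instability bound on the step size.

### 3.2 New theorems

**Theorem 2 (Stability).** *Under Assumption 1(a), let $\rho<\infty$, $p>0$ and $g\in(0,1]$. If*
$$\mu\operatorname{tr}R\le2-g\qquad\text{and}\qquad\mu\Big(p\rho+\|R\|\ln\frac{2\kappa}{g}\Big)\le cg^2,$$
*then for all $n\ge0$,*
$$\mathbf E\|\Phi_n\|^p\le2\exp\Big(-c\min(p,1)\,\frac{g\mu\lambda\,n}{(1+\mu\tau\ell^3)^2}\Big).$$

**Theorem 3 (Instability).** *Under Assumption 1, let $p>0$ and allow $\rho=\infty$.*

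*(a) If $\mu(\operatorname{tr}R+p\rho)\ge C$, then $\mu$ is $L^p$-unstable.*

*(b) If $\mu p\rho\ge C$ and $\sigma>0$, then $\mathbf E|w_n-w^*|^p$ grows exponentially along even $n$, for every $w_0$.*

**Corollary 4.** *Under Assumption 1:*

*(a) For each $p>0$, an $L^p$-stable step size exists if and only if $\rho<\infty$.*

*(b) Let $\rho<\infty$, $\sigma>0$ and $\mu(\operatorname{tr}R+\ell\|R\|)\le c$. Then $w_n$ converges in law to some $w_\infty$, and*
$$\frac{c}{\mu\rho}\le\sup\{p:\mathbf E|w_\infty|^p<\infty\}\le\frac{C}{\mu\rho}.$$

*(c) Fix $p,\beta>0$ and consider a sequence of processes with $(p\rho+\ell\|R\|)/\operatorname{tr}R\to0$. Then $\mu=\beta/\operatorname{tr}R$ is eventually $L^p$-stable if $\beta<2$, and eventually $L^p$-unstable if $\beta>2$.*

The proof of Theorem 2 splits time into blocks, and we first describe one block. With a large universal constant $C_0$, set
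$$K=1+C_0\mu\tau\ell^3,\qquad\mu_0=\frac\mu K,\qquad N=\Big\lceil\frac1{\mu_0\lambda}\Big\rceil,\qquad\chi=\mu_0(2+\ln N).$$

A *path* is an element $f=(f_1,\dots,f_N)$ of $(\mathbb R^d)^N$. Let $\nabla:\mathbb R^N\to\mathbb R^{N-1}$ be the difference operator, $(\nabla f)_t=f_{t+1}-f_t$, and let $\Delta=\nabla^\top\nabla$. These operators act on the time index of a path. Define
$$V(f)=\mu_0^{-1}\langle f,\Delta^{1/2}f\rangle,\qquad[f]^2=\sum_{t=1}^N|f_t|_R^2+V(f),\qquad\mathcal Xf=(X_t\cdot f_t)_{t\le N}.$$
Thus $[f]^2$ is the population loss of the path plus a penalty on half a time derivative. Consider the uniform deviation
$$\eta(X_{1:N})=\sup_{[f]\le1}\Big|\,|\mathcal Xf|^2-\sum_t|f_t|_R^2\,\Big|.$$
Let $\mathcal A=\{\eta\le1/4\}\subset\mathbb R^{Nd}$, and let
$$B=\min\{1,\,4\sqrt\chi\,\operatorname{dist}(X_{1:N},\mathcal A)\}.$$

**Lemma 5.** *If $C_0$ is large enough, then $N\ge3$, $128\rho\chi\le1$ and $\mathbf P(\eta>1/4)\le N^{-16}$.*

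The next lemma concerns the error recursion with an input $u$, which will be needed in Section 4:
$$e_{t+1}=e_t-\mu r_tX_t+\mu R^{1/2}u_t,\qquad r_t=X_t\cdot e_t. \tag{3}$$
When $u=0$, we have $e_{t+1}=\Phi_te_1$.

**Lemma 6.** *If $B<1$, every solution of (3) satisfies $[e]\le9K(|r|+|u|)$, where $e,r,u$ are restricted to $1\le t\le N$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 2.* **Step 1: large regressors.** Put $b=g/9$, $y_t=\sqrt\mu\,|X_t|$ and $h_t=b^{-2}(y_t-\sqrt2+2b)_+^2$. Then
$$\ln\|I-\mu X_tX_t^\top\|\le h_t,\qquad\text{and}\qquad h_t<1\ \Rightarrow\ 2-y_t^2\ge g/5. \tag{4}$$
For the first claim, the norm is at most $\max(1,y_t^2-1)$, and $\ln(y_t^2-1)\le3(y_t-\sqrt2)\le h_t$ when $y_t\ge\sqrt2$. For the second, $h_t<1$ means $y_t<\sqrt2-b$.

We have $\mathbf Ey_t\le\sqrt{2-g}\le\sqrt2-3b$. With $z=b^2/(2\mu\|R\|)$, Gaussian concentration gives $\mathbf P(h_t>s)\le e^{-z(1+s)}$ for $s\ge0$. The hypothesis gives
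$$z\ge\frac{p+\ln(2\kappa/g)}{162c}\ge1,$$
so $\mathbf Eh_t\le e^{-z}$.

Define $\theta=g\mu\lambda N/(1620K^2)$. Since $\mu\lambda N\le3K$, we have $\theta\le1/4$. Also $1/(\mu\lambda)\le162\kappa z/g^2$ and $\mu\tau\le2\kappa$. Hence each of $p$, $K$, $N$ and $1/\theta$ is at most a universal power of $2\kappa z/g$. For small $c$, the number $e^z$ exceeds any prescribed such power, so
$$\mathbf Eh_t\le\min\Big\{N^{-17},\ \frac{\theta}{16N\max(p,1)}\Big\}. \tag{5}$$

**Step 2: one block.** Let $H=\sum_{t\le N}h_t$, and call the block *good* if $B<1$ and $H<1$. For $u=0$,
$$|e_{t+1}|^2=|e_t|^2-\mu(2-y_t^2)\,r_t^2 .$$
On a good block the norms are therefore nonincreasing. By (4) and Lemma 6,
$$N\lambda|e_{N+1}|^2\le[e]^2\le81K^2|r|^2\le\frac{405K^2}{g\mu}\big(|e_1|^2-|e_{N+1}|^2\big).$$
Thus $\|\Phi_N\|^2\le(1+4\theta)^{-1}\le e^{-2\theta}$ on a good block. On every block, $\ln\|\Phi_N\|\le H$ by (4). In all cases, then,
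$$\ln\|\Phi_N\|\le2H-\theta(1-B^2). \tag{6}$$

**Step 3: many blocks.** Let $J=\lfloor n/N\rfloor$ and $p'=\min(p,1)$, and let $B_j$ be the value of $B$ on the $j$-th block. Apply (6) to the $J$ full blocks and (4) to the remaining steps. Since $1-B_j^2\ge0$, Cauchy–Schwarz gives
$$\mathbf E\|\Phi_n\|^p\le e^{-p'\theta J}\Big(\mathbf Ee^{4p\sum_{t\le n}h_t}\Big)^{1/2}\Big(\mathbf Ee^{2p'\theta\sum_jB_j^2}\Big)^{1/2}.$$
As functions of $X_{1:n}$, the quantities $(\sum h_t)^{1/2}$ and $(\sum B_j^2)^{1/2}$ are Lipschitz with constants $\sqrt\mu/b$ and $4\sqrt\chi$. Lemma 1 applies to the first factor by hypothesis, and to the second by Lemma 5. Using (5) and $\mathbf EB^2\le N^{-16}\le1/4$, we obtain
$$\mathbf E\|\Phi_n\|^p\le\exp\Big(-\frac{p'\theta J}2+\frac{p'\theta n}{4N}\Big)\le2\exp\Big(-\frac{p'\theta n}{4N}\Big).\qquad∎$$

For the converse, we shift the regressors by an approximate sinusoid at the spectral peak. The product of the updates is a polynomial in the amplitude of the shift, and its leading coefficient does not depend on the data.

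*Proof of Theorem 3.* **Step 1: large trace.** We have $\|\Phi_n\|^d\ge|\det\Phi_n|=\prod_t|U_t|$, where $U_t=\mu|X_t|^2-1$. By Jensen's inequality,
$$\Lambda_p\ge\frac pd\,\mathbf E\ln|U_1|. \tag{7}$$
A quadratic polynomial $U\neq0$ of a Gaussian vector satisfies $\mathbf P(|U|\le s\|U\|_2)\le C\sqrt s$ for all $s>0$ [5]. Hence $\mathbf E\ln|U_1|\ge\ln|\mu\operatorname{tr}R-1|-C$, which is positive when $\mu\operatorname{tr}R$ is large.

It remains to treat large $\mu p\rho$. Put $\Psi=\max(|\Phi_{1,n}X_1|,|\Phi_{2,n}X_2|)$. We will show that
$$\mu p\rho\ge C\quad\Longrightarrow\quad\ln\mathbf E\Psi^p\ge pn/2-O(1)\ \text{ for even }n\to\infty. \tag{8}$$
Here and below, $O(1)$ is bounded in $n$.

**Step 2: the shift.** Fix a finite $\rho'<\rho$ and a small universal $\delta>0$. Some arc $I_0$ satisfies $\|F(I_0)\|>\rho'\operatorname{length}(I_0)/2\pi$, since otherwise $F$ would have a density of norm at most $\rho'$. Cover $I_0$ by arcs of length $\delta/n$. For large $n$, one of these arcs, $I$, satisfies
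$$m:=\|F(I)\|\ge\frac{\rho'\delta}{4\pi n}.$$
Let $\omega$ be its center and $v\in\mathbb C^d$ a unit top eigenvector of $F(I)$.

Write $X_t=\int e^{it\nu}Z(d\nu)$ and $\zeta=v^*Z(I)$, so that $\mathbf E|\zeta|^2=m$. Set
$$a_t=\frac1m\mathbf E[X_t\bar\zeta]=\frac1m\int_Ie^{it\nu}F(d\nu)\,v.$$
Since $\|\int_I\psi\,dF\|\le m\sup_I|\psi|$ for scalar $\psi$, we have $|a_t-e^{it\omega}v|\le\delta$ for $1\le t\le n$.

For a phase $\varphi$, let $\xi=\sqrt2\operatorname{Re}(e^{i\varphi}\bar\zeta)/m$ and $k_t=\mathbf E[X_t\xi]=\sqrt2\operatorname{Re}(e^{i\varphi}a_t)$. The law with density proportional to $e^{s\xi}$ shifts each $X_t$ by $sk_t$. Its divergence from $\mathbf P$ is $s^2\mathbf E\xi^2/2\le s^2/m$. By (2),
$$\ln\mathbf E\Psi^p\ge p\,\mathbf E\ln\Psi(X+sk)-s^2/m. \tag{9}$$

Define $A>0$ by $3\delta\mu A^2=e^2$. We average (9) over $\varphi$ and $s=2A\cos\varphi'$, where $\varphi,\varphi'$ are independent uniform angles. Jensen's formula gives two facts about these averages.

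- The mean of $\ln|s-z|$ is at least $\ln A$ for every $z\in\mathbb C$. Hence, for a vector polynomial in $s$ of degree $D$ with leading coefficient $q$, the mean log-norm is at least $\ln|q|+D\ln A$. To see this, project on $q$ and factor.
- For $\alpha\in\mathbb R$ and $\alpha'\in\mathbb C$, the mean of $\ln|\alpha+\operatorname{Re}(e^{2i\varphi}\alpha')|$ is at least $\ln(\max(|\alpha|,|\alpha'|)/2)$.

We claim that, for every fixed $X$, the mean of $\ln\Psi(X+sk)$ is at least $n-O(1)$, uniformly in $X$.

**Step 3: the case $\max(|\cos\omega|,|v^\top v|)\ge10\delta$.** After the shift, $\Phi_{1,n}X_1$ is a polynomial in $s$ of degree $2n-1$, with leading coefficient
$$(-\mu)^{n-1}k_n\prod_{t<n}(k_{t+1}\cdot k_t).$$
Moreover,
$$k_{t+1}\cdot k_t=\operatorname{Re}(a_t^*a_{t+1})+\operatorname{Re}(e^{2i\varphi}a_t^\top a_{t+1}).$$
The moduli of the two coefficients are within $3\delta$ of $|\cos\omega|$ and $|v^\top v|$. So the mean of $\ln|k_{t+1}\cdot k_t|$ is at least $\ln(3\delta)$. In the same way, the mean of $\ln|k_n|^2$ is at least $-C$. The mean of $\ln\Psi$ is thus at least $n\ln(3\delta\mu A^2)-O(1)$, which proves the claim in this case.

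**Step 4: the case $\max(|\cos\omega|,|v^\top v|)<10\delta$.** Here consecutive $k_t$ are nearly orthogonal, so we follow areas instead of lengths. The pair $(\sqrt2\operatorname{Re}v,\sqrt2\operatorname{Im}v)$ is within $C\delta$ of an orthonormal pair $(o_1,o_2)$, and $\omega$ is within $C\delta$ of $\pm\pi/2$. Therefore each pair $(k_t,k_{t+1})$ is within $C\delta$ of an orthonormal basis of $\operatorname{span}(o_1,o_2)$.

On the exterior square $\wedge^2\mathbb R^d$, the map $I-\mu xx^\top$ acts as $I-\mu\mathcal D(x)$, where $\mathcal D(x)$ is the restriction of $xx^\top\otimes I+I\otimes xx^\top$. For an orthonormal basis $(x,x')$ of that plane, $\mathcal D(x')\mathcal D(x)$ is the orthogonal projection $\Pi$ onto $o_1\wedge o_2$. Choose $\delta\le1/6$ so small that
$$\|\mathcal D(k_{t+1})\mathcal D(k_t)-\Pi\|\le\tfrac14\qquad\text{and}\qquad\min_\pm|k_1\wedge k_2\pm o_1\wedge o_2|\le\tfrac14 .$$
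An operator within $1/4$ of $\Pi$ preserves the cone $\{y:|(I-\Pi)y|\le|\Pi y|\}$, and on this cone it reduces $|\Pi y|$ by a factor of at most $2$. Now
$$\Phi_{1,n}X_1\wedge\Phi_{2,n}X_2=(I-\mu\mathcal D(X_n))\cdots(I-\mu\mathcal D(X_3))\,(X_1\wedge X_2).$$
After the shift, for even $n$, this is a polynomial of degree $2n-2$ whose leading coefficient has norm at least $\mu^{n-2}2^{-n/2}$. The norm of the left side is at most $\Psi^2$. So the mean of $\ln\Psi$ is at least $\frac n2\ln(\mu A^2/2)-O(1)\ge n-O(1)$, as claimed.

**Step 5: conclusion.** We have $s^2/m\le4A^2/m\le Cn/(\mu\rho')$. Together with (9) and the claim, this proves (8).

Next, $\Psi\le\|\Phi_{2,n}\|\max(|\Phi_{1,2}X_1|,|X_2|)$. Cauchy–Schwarz gives $\mathbf E\Psi^{p/2}\le O(1)\,(\mathbf E\|\Phi_{n-2}\|^p)^{1/2}$. Applying (8) with $p/2$ completes part (a).

For part (b), use (1), the symmetry of $\varepsilon_s$, and $\max(|y+y'|,|y-y'|)\ge|y'|$. For each $1\le s\le n$, these give
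$$\mathbf E|w_n-w^*|^p\ge\tfrac12\,\mu^p\,\mathbf E|\varepsilon_s|^p\;\mathbf E|\Phi_{s,n}X_s|^p. \tag{10}$$
Take $s=1,2$ and apply (8). ∎

*Proof of Corollary 4.* Part (a) is immediate from the two theorems.

For (b), Theorem 2 applies with $g=1$ and $p=c/(\mu\rho)$. By Cauchy–Schwarz, the series $\mu\sum_{s\le0}\Phi_{s,0}X_s\varepsilon_s$ converges in $L^{p/2}$. By (1) and stationarity, its sum is the limit in law of $w_n-w^*$. The argument for (10) applies to each term of this series, so by (8) its moments of order at least $C/(\mu\rho)$ are infinite.

For (c), the case $\beta<2$ is Theorem 2 with $g=\min(1,2-\beta)$. If $\beta>2$, then $U_1\to\beta-1$ in $L^2$, because $\operatorname{Var}U_1\le2\beta\mu\|R\|$. The small-ball bound of [5] makes the negative part of $\ln|U_1|$ uniformly integrable. Hence $\liminf\mathbf E\ln|U_1|\ge\ln(\beta-1)>0$, and (7) applies. ∎

### 3.3 Comparison of the theorems

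Theorems 2 and 3 give
$$\mu\le\frac{c}{\operatorname{tr}R+p\rho+\ell\|R\|}\ \Rightarrow\ L^p\text{-stable},\qquad\mu\ge\frac{C}{\operatorname{tr}R+p\rho}\ \Rightarrow\ L^p\text{-unstable}.$$
The two conditions agree up to a universal factor unless $\kappa$ is exponentially large in $(\operatorname{tr}R+p\rho)/\|R\|$. For $p\ge1$, they always agree up to a factor $C\ell$. We do not know whether the term $\ell\|R\|$ can be removed for $p\ge1$. Three examples illustrate the result.

- **Autoregressive regressors.** Let $X_{t+1}=aX_t+\sqrt{1-a^2}\,\xi_t$ with $0\le a<1$ and i.i.d. standard Gaussian $\xi_t$. Then $\rho=(1+a)/(1-a)$, and for $p\ge1$ the stability limit has order $1/(d+p\rho)$. The correlation time adds to the dimension and does not multiply it.
- **Sliding windows.** Let $X_t$ contain the last $d$ values of a scalar process whose spectral density has peak $S_{\max}$. Then $\rho=\tau=dS_{\max}$. For $p\ge1$ and $\ell\le Cd$, the limit has order $1/(pdS_{\max})$.
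- **Long memory.** If one coordinate has an unbounded spectral density and $\sigma>0$, then no positive moment of $w_n$ stays bounded, at any step size.

## 4 Extension to Averaged Iterates

### 4.1 The risk bound

We now turn to the statistical accuracy of SGD. After a burn-in of $k\ge0$ steps, we output $\bar w=\frac1n\sum_{t=k+1}^{k+n}w_t$.

**Theorem 7.** *Under Assumption 1, let $\tau<\infty$ and $\mu\le c/(\tau\ell^3)$. Then for all $k\ge0$ and $n\ge1$,*
$$\mathbf E\,\mathcal E(\bar w)\le Ce^{-c\mu\lambda k}\,\frac{|w_0-w^*|^2}{\mu n}+C\,\frac{\sigma^2d}{n}.$$

**Remark (Comparison with independent data).** For independent regressors, $\tau=\operatorname{tr}R$, and the bound has the form obtained in [2, 13], up to the factor $\ell^3$ in the step size. Dependence enters only through the admissible step size.

The variance term has the optimal order for every process. Indeed, given $n$ observations and the prior $\mathcal N(0,sI)$ on $w^*$, the Bayes excess risk is $\sigma^2\,\mathbf E\operatorname{tr}\big(R\,(\sum_tX_tX_t^\top+\sigma^2I/s)^{-1}\big)$. By Jensen's inequality, its limit as $s\to\infty$ is at least $\sigma^2d/n$.

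One may ask whether the bound holds throughout the stable range. The next example shows that it does not, and that the scale $1/\tau$ cannot be improved in general.

**Proposition 8.** *Let $F'(\omega)=d\,\mathbf 1\{|\omega|\le\pi/d\}\,I$, so that $R=I$, $\rho=d$ and $\tau=d^2$. Let $\sigma=0$, $|w_0-w^*|=1$, $k=0$ and $n=\lfloor d^2/100\rfloor$. For large $d$ and every $\mu\le1/d$, we have $\mathbf E\,\mathcal E(\bar w)\ge1/4$.*

In this example every $\mu\le c/d$ is $L^2$-stable, but among these step sizes the conclusion of Theorem 7 requires $\mu\le C/\tau$.

*Proof.* Let $m=\lfloor d/2\rfloor$. In $X_t=\int e^{it\nu}Z(d\nu)$, replace $e^{it\nu}$ by the first $m$ terms of its Taylor series. For $t\le n$, the error is at most $(\pi n/d)^m/m!\le e^{-m}$. Let $P$ be the projection onto the orthogonal complement of the real vectors $\int(i\nu)^jZ(d\nu)$, $0\le j<m$. Then $\mathbf E|PX_t|^2\le de^{-2m}$.

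With probability tending to one, $\sum_{t\le n}|PX_t|\le1/d$ and $|X_t|^2\le2d$ for all $t\le n$. On this event, $|w_t-w^*|\le1$ and $|P(w_t-w_0)|\le\sqrt{2\mu}/d$ for all $t\le n$. By rotation invariance, $\mathbf E|P(w_0-w^*)|^2\ge1/2$. Hence $\mathbf E|\bar w-w^*|^2\ge1/2-o(1)$. ∎

*Proof of Theorem 7.* For small $c$, Theorem 2 and its proof apply with $g=1$ and $p=8$. Moreover $K\le2$, $\mu\|R\|\le1/2$ and $1\le\mu\lambda N\le6$. In particular,
$$\mathbf E\|\Phi_{jN}\|^8\le2e^{-cj}. \tag{11}$$

**Step 1: the gain of one block.** Let $G$ be the smallest number such that every solution of (3) on a block satisfies
$$|r|^2+\sum_{t\le N}|e_t|_R^2+\frac{|e_{N+1}|^2}\mu\le G\Big(\frac{|e_1|^2}\mu+|u|^2\Big).$$
On a good block, $\mu|X_t|\,\|R\|^{1/2}\le1$. Expanding the square in (3) and using (4) gives
$$|e_{t+1}|^2\le|e_t|^2-\tfrac\mu5r_t^2+2\mu(|e_t|_R+|r_t|)|u_t|+\mu|u_t|^2 .$$
Sum over $t$ and use $[e]\le18(|r|+|u|)$ from Lemma 6. This yields
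$$\frac{|e_{N+1}|^2}\mu+\frac{|r|^2}5\le\frac{|e_1|^2}\mu+38|r||u|+37|u|^2 .$$
After absorbing the cross term and applying Lemma 6 again, we get $G\le C$ on a good block.

On any block, (4) gives $|e_t|\le e^H(|e_1|+\mu\sqrt{N\|R\|}\,|u|)$. Also $\mu|X_t|^2\le4(1+h_t)\le4e^H$. Hence $G\le CN^2e^{3H}$.

By Lemma 5, (5) and Markov's inequality, a block fails to be good with probability at most $2N^{-16}$. By Lemma 1 and (5), $\mathbf Ee^{24H}\le C$. Cauchy–Schwarz now gives $\mathbf EG^4\le C$.

**Step 2: all blocks.** Run (3) for all $t\ge1$, with deterministic $e_1=v$ and deterministic inputs. Number the blocks $j=0,1,\dots$. Let $G_j$ be the gain of block $j$, and let $\bar u_j$ be the Euclidean norm of the input on that block. By linearity,
$$e_{jN+1}=\Phi_{jN}v+\sum_{i<j}\Phi_{(i+1)N,\,jN}\,q_i,$$
where $q_i$ is the final state of block $i$ when it is started from zero. Thus $|q_i|\le\sqrt{\mu G_i}\,\bar u_i$. By (11) and Hölder's inequality,
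$$\frac{\|e_{jN+1}\|_4}{\sqrt\mu}\le Ce^{-cj}\frac{|v|}{\sqrt\mu}+C\sum_{i<j}e^{-c(j-i)}\bar u_i .$$
The expected sum of $r_t^2+|e_t|_R^2$ over block $j$ is at most $\|G_j\|_2\,(\|e_{jN+1}\|_4^2/\mu+\bar u_j^2)$.

Taking $u=0$ and summing over $j\ge\lfloor k/N\rfloor$ gives
$$\sum_{t\ge k}\mathbf E|\Phi_tv|_R^2\le Ce^{-c\mu\lambda k}\,\frac{|v|^2}\mu. \tag{12}$$
Taking $v=0$ and using Young's convolution inequality gives
$$\sum_t\mathbf Er_t^2\le C\sum_t|u_t|^2. \tag{13}$$

**Step 3: bias and variance.** By (1), $\bar w-w^*$ is the sum of a term due to $w_0$ and a noise term $\bar\varepsilon$, which has mean zero given $X$. By convexity and (12), the former contributes the first term of the theorem.

For the noise term, let $\mathcal T=\{k+1,\dots,k+n\}$. Fix a unit vector $o$ and put
$$z_s=\mu\sum_{t\in\mathcal T,\ t\ge s}\Phi_{s,t}^\top R^{1/2}o .$$
Then $o\cdot R^{1/2}\bar\varepsilon=\frac1n\sum_{s=1}^{k+n}\varepsilon_s\,X_s\cdot z_s$. Furthermore, $z_{k+n+1}=0$ and
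$$z_{s-1}=(I-\mu X_sX_s^\top)z_s+\mu R^{1/2}o\,\mathbf 1\{s-1\in\mathcal T\}.$$
This is (3) for the time-reversed process, which is stationary Gaussian with the same $R$, $\rho$ and $\tau$. By (13), $\sum_s\mathbf E(X_s\cdot z_s)^2\le Cn$. Hence $\mathbf E(o\cdot R^{1/2}\bar\varepsilon)^2\le C\sigma^2/n$. Summing over an orthonormal basis gives $\mathbf E|\bar\varepsilon|_R^2\le C\sigma^2d/n$. ∎

### 4.2 Related works

Nagaraj et al. [17] study least squares with Markovian data and obtain bounds in terms of the mixing time. They use parallel runs and experience replay to reduce its effect. Mou et al. [16] prove instance-optimal bounds for averaged Markovian stochastic approximation, also in terms of a mixing time. Theorem 7 concerns the unmodified algorithm and needs neither the Markov property nor a mixing rate, but it is restricted to Gaussian regressors and independent noise. The parameter $\tau$ can be much smaller than the product of $\operatorname{tr}R$ and the mixing time. For sliding windows of unit white noise, the former is $d$ and the latter has order $d^2$.

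In adaptive filtering, Florian and Feuer [9] and Douglas and Pan [6] derive exact moment recursions for short sliding windows. Butterweck's wave approximation for long windows [4] suggests a step-size limit of order $1/(dS_{\max})$. This agrees with the second example of Section 3.3.

## 5 Conclusion

For stationary Gaussian regressors, two spectral quantities describe the effect of dependence on SGD. The peak operator norm $\rho$ governs moment stability and the tail index. The peak trace $\tau$ gives a step size below which averaged SGD satisfies the risk bound for independent data. It remains open to remove the logarithmic terms in Theorems 2 and 7, and to extend Theorem 7 to noise that feeds back into later regressors.

## A Mathematical details

Let $\Omega=(\lambda I+\mu_0^{-1}\Delta^{1/2})^{-1}$, an $N\times N$ matrix. The eigenvalues of $\Delta^{1/2}$ are $2\sin(\pi j/2N)\ge2j/N$ for $0\le j<N$. Its cosine eigenvectors have squared entries at most $2/N$, and equal to $1/N$ for $j=0$. Therefore
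$$\Omega_{tt}\le\frac1{N\lambda}+\mu_0\sum_{j=1}^{N-1}\frac1j\le\chi. \tag{14}$$
Write $[f]^2=\langle f,W^{-1}f\rangle$. Since $R\succeq\lambda I$, we have $W\preceq\Omega\otimes I_d$. In particular,
$$|f_t|^2\le\chi\,[f]^2\quad\text{for every }t. \tag{15}$$

### A.1 Proof of Lemma 5

Put $y=\mu_0\tau\le1/(C_0\ell^3)$ and $\gamma=\tau\chi$. For large $C_0$, we have $N=\lceil\kappa/y\rceil\ge\max(d,3)$, and
$$\gamma\ln^2N\le3y\ln^3N\le Cy\big(\ell^3+\ln^3(1/y)\big).$$
The right side is as small as we wish when $C_0$ is large. In particular, $128\rho\chi\le128\gamma\le1$. Let $q=16\ln N$. It suffices to prove
$$\|\eta\|_q\le C\sqrt\gamma\,\ln N, \tag{16}$$
because then $\|\eta\|_q\le1/(4e)$, and Markov's inequality gives $\mathbf P(\eta>1/4)\le e^{-q}$.

Let $M=\mathcal XW^{1/2}$, so that $\eta=\|M^\top M-\mathbf EM^\top M\|$. Write $M=\sum_k\xi_kA_k$, where $(\xi_k)$ is an orthonormal basis of the Gaussian space spanned by the coordinates of $X_{1:N}$. There are at most $Nd$ terms. Let $\Xi$ be the block matrix whose $(k,l)$ block is $A_l^\top A_k$. We first show that
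$$\Big\|\sum_kA_k^\top A_k\Big\|\le1,\qquad\Big\|\sum_kA_kA_k^\top\Big\|\le\gamma,\qquad\|\Xi\|\le\gamma. \tag{17}$$

**First bound.** This says that $\sum_t|f_t|_R^2\le[f]^2$, which holds by definition.

**Second bound.** Since $W\preceq\Omega\otimes I_d$, the matrix $\mathbf EMM^\top$ is dominated by the entrywise product of $\Omega$ and $(\mathbf EX_t\cdot X_s)_{t,s}$. The latter is a Toeplitz matrix with symbol $\operatorname{tr}F'$, so it is at most $\tau I$. By the Schur product theorem and (14), $\mathbf EMM^\top\preceq\tau\operatorname{diag}(\Omega)\preceq\gamma I$.

**Third bound.** We must bound
$$\Sigma=\sum_{k,l}\langle A_lu_k,A_kv_l\rangle\qquad\text{when}\qquad\sum_k|u_k|^2\le1,\quad\sum_l|v_l|^2\le1 .$$
Realize the process as $X_t=\sum_{s\in\mathbb Z}\Gamma_{t-s}\zeta_s$, with i.i.d. standard Gaussian vectors $\zeta_s$. Here the real matrices $\Gamma_j$ are the Fourier coefficients of $(F')^{1/2}$, so convolution with $\Gamma$ has norm $\sqrt\rho$.

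Expand each $\xi_k$ in the coordinates of the $\zeta_s$, and apply the resulting isometry to the index of $(A_k)$, $(u_k)$ and $(v_k)$. This preserves $\Sigma$ and both constraints. We may therefore take $k=(s,i)\in\mathbb Z\times\{1,\dots,d\}$.

Let $\phi=\Omega^{1/2}$. Since $W\preceq\Omega\otimes I_d$, we can write
$$(W^{1/2}u_k)_t=\sum_{m=1}^N\phi_{tm}u_k^m,\qquad\text{with}\qquad\sum_m|u_k^m|^2\le|u_k|^2 .$$
Let $U_s^m$ be the $d\times d$ matrix whose $i$-th column is $u^m_{(s,i)}$, and define $V_s^m$ in the same way from $v$. Then
$$\Sigma=\sum_{t=1}^N\sum_{m,m'}\phi_{tm}\phi_{tm'}\sum_{s,s'}\operatorname{tr}\big(\Gamma_{t-s'}^\top U_s^m\,\Gamma_{t-s}^\top V_{s'}^{m'}\big)=\sum_{t=1}^N\operatorname{tr}(\bar U_t\bar V_t),$$
where $\bar U_t=\sum_m\phi_{tm}\sum_sU_s^m\Gamma_{t-s}^\top$, and $\bar V_t$ is defined likewise. The inner sum is a convolution, which is where stationarity is used. As $\sum_m\phi_{tm}^2=\Omega_{tt}\le\chi$, the Frobenius norms satisfy
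$$\sum_t\|\bar U_t\|_{\rm F}^2\le\chi\sum_m\sum_t\Big\|\sum_s\Gamma_{t-s}(U_s^m)^\top\Big\|_{\rm F}^2\le\chi\rho .$$
The same holds for $\bar V$. Hence $|\Sigma|\le\chi\rho\le\gamma$, which proves (17).

**From (17) to (16).** We iterate a matrix Khintchine inequality, a method that goes back to Haagerup and Pisier [12]. By [20, Theorem 1.5], for fixed $m\times m'$ matrices $D_k$ and $\varsigma^2=\max(\|\sum D_kD_k^\top\|,\|\sum D_k^\top D_k\|)$,
$$\mathbf P\Big(\Big\|\sum_k\xi_kD_k\Big\|\ge s\Big)\le(m+m')\,e^{-s^2/(2\varsigma^2)} .$$
We return to the finite basis $(\xi_k)$. All matrices below then have dimensions at most $N^4$, so
$$\Big\|\sum_k\xi_kD_k\Big\|_q\le C\varsigma\sqrt{\ln N}. \tag{18}$$

Let $M'=\sum_l\xi'_lA_l$ be an independent copy of $M$. The pair $((M+M')/\sqrt2,\,(M-M')/\sqrt2)$ has the same law as $(M,M')$. Together with Jensen's inequality, this gives
$$\|\eta\|_q\le\|M^\top M-M'^\top M'\|_q\le2\|M'^\top M\|_q .$$
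Let $T$ be the vertical stack of the matrices $M'^\top A_k$. Conditionally on $M'$, apply (18) with $D_k=M'^\top A_k$. By (17), $\varsigma\le\sqrt\gamma\,\|M'\|+\|T\|$, so
$$\|\eta\|_q\le C\sqrt{\ln N}\,\big(\sqrt\gamma\,\|M'\|_q+\|T\|_q\big).$$

By (17) and (18), $\|M'\|_q\le C\sqrt{\ln N}$. Finally, $T=\sum_l\xi_l'T_l$, where $T_l$ is the $l$-th block column of $\Xi$. We have
$$\sum_lT_l^\top T_l=\sum_kA_k^\top\Big(\sum_lA_lA_l^\top\Big)A_k\preceq\gamma I,\qquad\sum_lT_lT_l^\top=\Xi\,\Xi^\top\preceq\gamma^2I .$$
By (18), $\|T\|_q\le C\sqrt{\gamma\ln N}$. This proves (16). ∎

### A.2 Proof of Lemma 6

Since $B<1$, some $X'\in\mathcal A$ satisfies $|X_{1:N}-X'|<1/(4\sqrt\chi)$. Let $\mathcal X'$ be the corresponding operator. By (15), $|\mathcal Xf-\mathcal X'f|\le[f]/4$. By the definition of $\mathcal A$,
$$|\mathcal X'f|^2\le\tfrac54[f]^2\qquad\text{and}\qquad|\mathcal X'f|^2+V(f)\ge\tfrac34[f]^2 .$$
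The triangle inequality then gives, for every path $f$,
$$|\mathcal Xf|\le2[f],\qquad|\mathcal Xf|^2+V(f)\ge\tfrac14[f]^2. \tag{19}$$

To bound $V(e)$, we test (3) against a discrete Hilbert transform of $e$. This is an analogue of Kaplan's argument for parabolic equations [14]. Let $\nabla=O\Delta^{1/2}$ be the polar decomposition, so that $OO^\top=I$ and $O^\top O$ projects onto the range of $\Delta$. Let $E:\mathbb R^{N-1}\to\mathbb R^N$ append a zero, and put $f=EOe$.

The matrices $E^\top\Delta E$ and $\nabla\nabla^\top$ differ only in their first diagonal entry, which is $1$ and $2$ respectively. Hence
$$(E^\top\Delta^{1/2}E)^2\preceq E^\top\Delta E\preceq\nabla\nabla^\top=(O\Delta^{1/2}O^\top)^2 .$$
The square root is operator monotone, so $E^\top\Delta^{1/2}E\preceq O\Delta^{1/2}O^\top$. It follows that $V(f)\le V(e)$. Since $EO$ is a contraction acting on the time index, also $\sum_t|f_t|_R^2\le\sum_t|e_t|_R^2$. Therefore $[f]\le[e]$.

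Put $s=|r|+|u|$. By (3) and the first part of (19),
$$\mu_0V(e)=\langle Oe,\nabla e\rangle=\mu\sum_{t<N}f_t\cdot\big(R^{1/2}u_t-r_tX_t\big)\le2\mu s\,[e].$$
Since $r=\mathcal Xe$, the second part of (19) gives $\frac14[e]^2\le s^2+2Ks[e]$. As $K\ge1$, this implies $[e]\le9Ks$. ∎
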